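\documentclass{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Vn}{\overline{V}}
\newcommand{\Qn}{\widehat{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sub}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\textbf{A Short Proof of Voltage Invariance Under a Gain Condition for Optimization-Based Secondary Control}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the invariance theorem of Khatana, Chakraborty and Salapaka for distributed energy resources under sampled-data optimization-based secondary control. We assume the three conditions on which the original proof relies: feasible updates, a bounded initial input, and a scalar gain inequality. With the last omitted, the statement is false. Viewing the voltage loop as two low-pass filters, we show that a quadratic sublevel set and a product of two balls are both forward invariant. The original argument treats only the first set. We need no matrix inequality, no property of the optimizer's objective, and no lower bound on the filter time constants. Our gain inequality is implied by the original one whenever voltages are positive on the set considered. Without that positivity, the original constants can fail.
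\end{abstract}

\section{Introduction}
A grid-forming distributed energy resource (GFM-DER) sets its voltage from a filtered measurement of reactive power, and a secondary controller shifts this droop law. A basic large-signal question is whether the state stays in a prescribed region. Boundedness results for continuous-time droop-controlled microgrids appear in~\cite{schiffer,heidari}. Khatana, Chakraborty and Salapaka consider a controller that solves a constrained optimization problem at sampling instants and interpolates the solutions. Their main result, \cite[Theorem~1]{kcs}, also given in~\cite{kcs0}, asserts forward invariance of a quadratic sublevel set $\Sub$ and of a product of balls $\Omega\supseteq\Sub$. The seven-step argument common to those two articles is the only earlier one we know.

That theorem needs a correction before it can be proved. As printed, it lists a gain inequality $c_\star<\alpha\rho_\Omega$ among its conclusions, for arbitrary radii. Its proof uses this inequality without deriving it (Step~7), assumes a bound on the initial input (Step~3), and takes feasibility of the updates for granted. The unconditional statement is false (Example~1 in the Appendix), so we state these three conditions as hypotheses. Two difficulties remain even then. The argument rests on a semidefiniteness lemma that fails in general, and it covers initial states in $\Sub$ only, whereas the theorem allows all of $\Omega$.

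We prove both conclusions in three short steps: i)~the local constraints alone bound the secondary input, ii)~a single quadratic in two scalar variables gives invariance of $\Sub$, and iii)~evaluating this quadratic at one point gives the inequalities needed for $\Omega$. The first two steps replace the whole of the earlier argument. They do without its analysis of the optimizer, its decomposition of the reactive-power term, its matrix lemma, and its five parameters for Young's inequality. The theorem with the constants of~\cite{kcs} follows as a corollary when voltages are positive on the set considered.

The centering, the function $\Psi$, the level $\rho_\Omega$, and the convexity bound on the interpolated input are taken from~\cite{kcs}. Checking invariance on the boundary is a classical idea due to Nagumo, surveyed in~\cite{blanchini}, and is applied to a box of droop-controller states in~\cite{pantazis}. No result of these works is assumed below.

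\section{Control Setup}
We recall the voltage loop of~\cite{kcs}, which does not depend on the frequency loop. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. There are $n$ GFM-DERs, with voltages $V\in\mathbb R^n$ and nominal voltage $\Vn>0$. Their reactive powers are
\[
Q(V)=\diag(V)\,\mathcal BV,
\]
where the symmetric matrix $\mathcal B$ is formed from the line and shunt susceptances: $\mathcal B_{ik}=B_{ik}\le0$ for $k\ne i$, and $\mathcal B_{ii}=-B_i^{\rm sh}-\sum_{k\ne i}B_{ik}$ with $B_i^{\rm sh}<0$. Put $d_i:=\sum_k|\mathcal B_{ik}|$ and $d:=\max_i d_i$. By symmetry, $\|\mathcal B\|\le d$.

Each unit has a time constant $\tau_{Q_i}>0$, a droop coefficient $r_{V_i}>0$, and design parameters $\beta_{V_i}>-1$ and $\beta_{Q_i}\in\mathbb R$. Write $k_i:=(1+\beta_{Q_i})r_{V_i}$. The filtered reactive power $\overline Q$ and the secondary input $u$ satisfy
\begin{align}
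\tau_{Q_i}\dot{\overline Q}_i&=Q_i(V)-\overline Q_i,\label{eq:filter0}\\
(1+\beta_{V_i})(V_i-\Vn)&=u_i-k_i\overline Q_i.\label{eq:droop0}
\end{align}

Samples are taken at $t_0=0$ and $t_{s+1}=t_s+\Delta_s+\Delta$, with $\Delta_s\ge0$ and $\Delta>0$. Using the values of $V$ and $\overline Q$ at $t_s$, the controller computes the minimizer $x_s$ of
\[
\textstyle\frac12\sum_i\bigl(x_i-(1+\beta_{Q_i})(\Vn-V_i)+\beta_{V_i}r_{V_i}\overline Q_i\bigr)^2
\]
subject to $x_1=\dots=x_n$ and to the local constraints
\begin{equation}\label{eq:local}
|x_i-k_i\overline Q_i-\beta_{V_i}(V_i-\Vn)|\le V_\Delta\quad\text{for all }i,
\end{equation}
where $V_\Delta>0$. The update is \emph{feasible} if these constraints can be met. The input is held at $u(t_s)$ for a time $\Delta_s$ and then moves at constant velocity to $u(t_{s+1})=x_s$.

\section{Stability Analysis}
Let $T:=\diag(\tau_{Q_i})$, $K:=\diag(k_i)$, $E:=\diag(1/(1+\beta_{V_i}))$ and $G:=EK$. Let $m$ and $M$ be the smallest and largest $\tau_{Q_i}$. With $\Qn:=Q(\Vn\one)$, define
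\begin{align*}
v&:=V-\Vn\one,& q&:=\overline Q-\Qn,\\
w&:=u-K\Qn,& F&:=Q(V)-\Qn.
\end{align*}
The droop law~\eqref{eq:droop0} becomes
\begin{equation}\label{eq:droop}
v=Ew-Gq.
\end{equation}
Differentiating it and using~\eqref{eq:filter0} gives two low-pass filters,
\begin{equation}\label{eq:filters}
T\dot q=F-q,\qquad T\dot v=f-v,
\end{equation}
where $f:=-GF+Ew+TE\dot w$. All time derivatives are taken from the right.

\subsection{Invariance of the GFM-DER Voltage Loop}
Fix radii $R_V,R_q>0$ and any number
\begin{equation}\label{eq:X}
X\ge\sqrt n\,V_\Delta+\max_i|\beta_{V_i}|\,R_V+\|K\|R_q .
\end{equation}
Set $L:=d(2\Vn+R_V)$ and
\begin{equation}\label{eq:Gamma}
\Gamma:=\|T^{-2}G\|LR_V+\|T^{-2}E\|X+\|T^{-1}E\|\tfrac{2X}{\Delta}.
\end{equation}
Choose $\alpha\in(0,2/M)$ and $\nu>0$ so that
\begin{equation}\label{eq:sigma}
\sigma:=\frac1{3M^2}-\frac{\alpha}{6m}-\frac{\nu L^2}{2m^2(2/M-\alpha)}>0,
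\end{equation}
as is the case for all small $\alpha$ and $\nu$. Finally, put
\[
c_\star:=\frac{\Gamma^2}{36\sigma},\qquad
\rho_\Omega:=\min\Bigl\{\frac{R_V^2}{6M},\frac{\nu R_q^2}{2}\Bigr\}.
\]

\begin{theorem}\label{thm:main}
Let $\Psi(v,q):=\frac16v^\top T^{-1}v+\frac\nu2\|q\|^2$ and
\begin{align*}
\Sub&:=\{(v,q):\Psi(v,q)\le\rho_\Omega\},\\
\Omega&:=\{(v,q):\|v\|\le R_V,\ \|q\|\le R_q\}.
\end{align*}
Assume that the updates are feasible, that $\|w(0)\|\le X$, and that $c_\star<\alpha\rho_\Omega$. Then $\Sub$ and $\Omega$ are forward invariant: a trajectory starting in either set exists and stays in that set for all $t\ge0$. Along it, $\|w(t)\|\le X$.
\end{theorem}

\begin{proof}
Let $\mathcal K$ be $\Sub$ or $\Omega$. It is compact, and $\mathcal K\subseteq\Omega$ by the choice of $\rho_\Omega$. Suppose that $(v,q)\in\mathcal K$ and $\|w\|\le X$ at time $t_s$. Since $t_s\to\infty$, it suffices by induction to show that both properties persist on $[t_s,t_{s+1}]$.

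\textbf{Step 1: The filter inputs.}
By~\eqref{eq:local}, each entry of $x_s-K\Qn$ is within $V_\Delta$ of $k_iq_i(t_s)+\beta_{V_i}v_i(t_s)$, so $\|x_s-K\Qn\|\le X$. Thus $w$ moves along a segment in the ball of radius $X$, and $\|w\|\le X$, $\|\dot w\|\le2X/\Delta$ throughout the interval. Also,
\[
F=\diag(V)\mathcal Bv+\Vn\diag(\mathcal B\one)v .
\]
Hence, whenever $(v,q)\in\Omega$,
\begin{equation}\label{eq:inputs}
\|F\|\le L\|v\|,\qquad\|T^{-2}f\|\le\Gamma .
\end{equation}

The system~\eqref{eq:filters} is polynomial in the state, so a solution can be continued as long as it stays in $\mathcal K$. It therefore remains to show that, at points of $\mathcal K$, any constraint function of $\mathcal K$ that attains its bound has a strictly negative derivative. This rules out a first exit.

\textbf{Step 2: The set $\Sub$.}
For scalars $\xi,\eta$, define
\begin{align*}
H(\xi,\eta)&:=\frac\xi3\Bigl(\Gamma-\frac{\xi}{M^2}\Bigr)+\nu\eta\Bigl(\frac{L\xi}{m}-\frac\eta M\Bigr),\\
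P(\xi,\eta)&:=\frac{\xi^2}{6m}+\frac{\nu\eta^2}{2}.
\end{align*}
Maximizing first over $\eta$ and then over $\xi$ gives
\begin{equation}\label{eq:key}
H(\xi,\eta)+\alpha P(\xi,\eta)\le\tfrac13\Gamma\xi-\sigma\xi^2\le c_\star .
\end{equation}
Now $\Psi\le P(\|v\|,\|q\|)$, and by~\eqref{eq:filters} and~\eqref{eq:inputs},
\begin{align*}
\dot\Psi&=\tfrac13v^\top T^{-2}(f-v)+\nu q^\top T^{-1}(F-q)\\
&\le H(\|v\|,\|q\|)\le c_\star-\alpha\Psi .
\end{align*}
This is negative when $\Psi=\rho_\Omega$, which settles $\mathcal K=\Sub$.

\textbf{Step 3: The set $\Omega$.}
Put $a:=M^2\Gamma$ and $\lambda:=\sqrt{M/m}\ge1$. Both brackets in $H$ vanish at $(a,\lambda^2La)$, so~\eqref{eq:key} gives $P(a,\lambda^2La)\le c_\star/\alpha<\rho_\Omega$. Therefore
\begin{equation}\label{eq:gain}
\lambda a<R_V,\qquad\lambda^2La<R_q .
\end{equation}
Any filter $T\dot z=\phi-z$ satisfies
\[
\frac{d}{dt}\|z\|^2\le\sum_i\frac{\phi_i^2-z_i^2}{\tau_{Q_i}}\le\frac{\lambda^2\|\phi\|^2-\|z\|^2}{M},
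\]
which is negative if $\lambda\|\phi\|<\|z\|$. When $\|v\|=R_V$, this applies to $v$ because $\lambda\|f\|\le\lambda a<R_V$. When $\|q\|=R_q$, it applies to $q$ unless $\lambda\|F\|\ge R_q$. In that case $R_q\le\lambda LR_V$, and~\eqref{eq:droop} and~\eqref{eq:Gamma} give
\[
\|v\|\le\|E\|X+\lambda\|G\|LR_V\le\lambda a .
\]
Then $\lambda\|F\|\le\lambda^2La<R_q$, a contradiction.
\end{proof}

The proof uses neither the objective nor the consensus constraint, so it applies to any update satisfying~\eqref{eq:local}. It also does not use the assumptions $\tau_{Q_i}\ge1$ and $V_i>0$ of~\cite{kcs}.

\subsection{Recovery of the Original Constants}
We next confirm that the shorter proof does not require a more restrictive gain inequality. Write $c_\star^\circ$ for the constant called $c_\star$ in~\cite{kcs}. The Appendix lists it with the other constants of that article.

\begin{corollary}\label{cor:original}
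Take $\alpha,\nu,\rho_\Omega,X_\star$ and $c_\star^\circ$ as in~\cite{kcs}. Assume that the updates are feasible, that $\|w(0)\|\le X_\star$, and that $c_\star^\circ<\alpha\rho_\Omega$. Then each of $\Sub$ and $\Omega$ is forward invariant, provided that all $V_i$ are positive on that set.
\end{corollary}

\begin{proof}
Positivity on $\Omega$ means $R_V<\Vn$. Lemma~\ref{lem:compare} then gives $c_\star\le c_\star^\circ$, and Theorem~\ref{thm:main} applies with $X=X_\star$. Positivity on $\Sub$ means $R:=\sqrt{6M\rho_\Omega}<\Vn$. Here we argue in the same way with the radius $R\le R_V$, which leaves $\rho_\Omega$ and $\Sub$ unchanged.
\end{proof}

The hypothesis $V_i>0$ of~\cite{kcs} is read here as a condition on the set. Example~2 shows why: otherwise a trajectory can leave the set $\Sub$ certified by the original constants while its voltages are still positive. Theorem~\ref{thm:main} has no such restriction.

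\section{Conclusion}
For feasible updates and a bounded initial input, one scalar gain inequality makes both the sublevel set and the product of balls forward invariant. The proof needs only the local constraints, a Lipschitz bound on reactive power, and the filter form of the loop. We have not addressed conditions for feasibility in general, or the steady-state and frequency results of~\cite{kcs}.

\appendix
Nothing in this Appendix is used to prove Theorem~\ref{thm:main}.

\subsection{Supporting Lemma}
In our notation, the constants of~\cite{kcs} are $\rho_\Omega$ as above and
\begin{align*}
L_Q&=\textstyle(\sum_id_i^2)^{1/2}(2\sqrt n\,\Vn+R_V),\\
B_1&=\textstyle\max_i|1+\beta_{Q_i}|+\sqrt n\max_i|\beta_{V_i}|,\\
B_2&=\textstyle\max_i|\beta_{V_i}r_{V_i}|+\sqrt n\,\|K\|,\\
X_\star&=\sqrt nV_\Delta+\|K\Qn\|+B_1R_V+B_2(R_q+\|\Qn\|),\\
a_V&=\tfrac1{3M^2}-\tfrac\varepsilon2-\tfrac{\nu L_Q^2}{2\varepsilon_qm^2},\qquad
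a_q=\nu\bigl(\tfrac1M-\tfrac{\varepsilon_q}2\bigr),\\
\alpha&=\min\{a_V,a_q\}/\max\{\tfrac1{6m},\tfrac\nu2\},\\
c_\star^\circ&=\tfrac{L_Q^2\Vn^2\|T^{-2}G\one\|^2}{18\varepsilon_{r,2}}
+\tfrac{K_u^2X_\star^2}{2\varepsilon_u}
+\tfrac{K_d^2(2X_\star/\Delta)^2}{2\varepsilon_d}\\
&\quad+\tfrac{\|T^{-2}G\Qn\|^2}{18\varepsilon_{r,1}}
+\tfrac13\Vn|\one^\top T^{-2}G\Qn| .
\end{align*}
Here $\varepsilon:=\varepsilon_{r,1}+\varepsilon_{r,2}+\varepsilon_u+\varepsilon_d$. These four parameters, $\varepsilon_q$ and $\nu$ are any positive numbers with $a_V,a_q>0$. The numbers $K_u$ and $K_d$ serve in~\cite{kcs} as upper bounds on $\frac13\|T^{-2}E\|$ and $\frac13\|T^{-1}E\|$, and we allow any such bounds.

\begin{lemma}\label{lem:compare}
Fix these constants and let $0<R\le\min\{R_V,\Vn\}$. Form the constants of Theorem~\ref{thm:main} with radii $(R,R_q)$, the same $\alpha$ and $\nu$, and $X=X_\star$. Then $\alpha<2/M$, conditions~\eqref{eq:X} and~\eqref{eq:sigma} hold, and $c_\star\le c_\star^\circ$.
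\end{lemma}

\begin{proof}
Condition~\eqref{eq:X} and $L\le L_Q$ hold term by term. From $\alpha\nu/2\le a_q$ we get $2/M-\alpha\ge\varepsilon_q$. Together with $\alpha/(6m)\le a_V$, this gives $\sigma\ge\varepsilon/2$. Let $\Gamma_1,\Gamma_2,\Gamma_3$ be the summands of~\eqref{eq:Gamma}. By the Cauchy--Schwarz inequality,
\[
c_\star\le\frac{\Gamma^2}{18\varepsilon}\le
\frac{\Gamma_1^2}{18\varepsilon_{r,2}}+\frac{\Gamma_2^2}{18\varepsilon_u}+\frac{\Gamma_3^2}{18\varepsilon_d}.
\]
These terms are at most the first three terms of $c_\star^\circ$, respectively. For the first, use $R\le\Vn$ and $\|T^{-2}G\|\le\|T^{-2}G\one\|$, valid because $T^{-2}G$ is diagonal.
\end{proof}

\subsection{Examples}
\textbf{Example 1: The gain inequality cannot be omitted.}
Take $n=2$, $\Vn=\Delta=\tau_{Q_i}=1$, $\beta_{V_i}=\beta_{Q_i}=0$, $r_{V_i}=0.01$, $V_\Delta=0.03$, $B_i^{\rm sh}=-1$ and $B_{12}=-\frac12$. Then $\Qn=\one$ and $d=2$. Start from $v=q=w=0$.

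For $(R_V,R_q)=(\frac12,4)$, choose $X=0.1$, $\alpha=1$ and $\nu=1/150$. Then $L=5$, $\Gamma=0.325$, $\sigma=1/12$ and $c_\star<0.036<1/24=\alpha\rho_\Omega$. Updates are feasible on $\Omega$, since the centers of the two intervals~\eqref{eq:local} differ by at most $0.04\sqrt2<2V_\Delta$. So the trajectory exists for all time and has $V_i\ge\frac12$.

The first minimizer is $x_0=0$, so~\eqref{eq:droop} gives $\|v+0.01q\|=0.01\sqrt2>0.0101$ at $t_1$. The trajectory has therefore left the set $\Omega$ with $R_V=R_q=0.01$, although every printed hypothesis of \cite[Theorem~1]{kcs} holds.

The same $\mathcal B$ refutes \cite[Lemma~1]{kcs}, which claims that $\Sigma\mathcal B+\mathcal B\Sigma$ is positive semidefinite for a positive diagonal $\Sigma$, here proportional to $\diag(V)$. For $\Sigma=\diag(1,49)$, the determinant is $441-625<0$.

\textbf{Example 2: The original constants need positivity on the set.}
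Take $n=2$, $\tau_{Q_i}=R_V=R_q=1$, $\beta_{V_i}=0$, $B_{12}=-10^{-3}$ and $\Delta_0>0$. Let $y:=(1-10^{-5})^{1/2}$ and $V_\Delta=k_1=y/\sqrt8$. For small $\delta>0$, set
\[
\Vn=1/\Delta=-B_i^{\rm sh}=1+\beta_{Q_i}=k_2=\delta,
\]
so that $r_{V_i}=k_i/\delta$. Choose $\nu=\varepsilon_u=K_u=K_d=\frac13$, $\varepsilon_q=1$ and $\varepsilon_{r,1}=\varepsilon_{r,2}=\varepsilon_d=\delta$. Then $\rho_\Omega=\frac16$ and $X_\star\ge y+\delta$. As $\delta\to0$, we have $X_\star\to y$, $\alpha\to1-8\cdot10^{-6}$ and $c_\star^\circ\to y^2/6$. Hence $c_\star^\circ<\alpha\rho_\Omega$ for small $\delta$.

Start from $v=y(0.6,0.8)^\top$ and $q=(0,10^{-5/2})^\top$. Then $\Psi=\rho_\Omega$, the voltages are positive, and $\|w\|=\|v+Kq\|\le X_\star$. The first update is feasible for small $\delta$. During the initial hold, $\dot v=K(q-F)$. At $t=0$ we have $F\to10^{-3}y^2(-0.12,0.16)^\top$, so
\[
\lim_{\delta\to0}3\dot\Psi(0)\ge7.2\cdot10^{-5}\,y^4/\sqrt8-10^{-5}>0 .
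\]
For small $\delta$, the trajectory leaves $\Sub$ immediately.

\begin{thebibliography}{9}
\bibitem{schiffer}
J.~Schiffer, R.~Ortega, A.~Astolfi, J.~Raisch, and T.~Sezi, ``Conditions for stability of droop-controlled inverter-based microgrids,'' \emph{Automatica}, vol.~50, no.~10, pp.~2457--2469, 2014.
\bibitem{heidari}
R.~Heidari, M.~M. Seron, and J.~H. Braslavsky, ``Ultimate boundedness of droop controlled microgrids with secondary loops,'' arXiv:1409.4639, 2014.
\bibitem{kcs}
V.~Khatana, S.~Chakraborty, and M.~V. Salapaka, ``Large-signal stability analysis of optimization-based secondary control for distributed energy resources,'' arXiv:2607.18500, 2026.
\bibitem{kcs0}
V.~Khatana, S.~Chakraborty, and M.~V. Salapaka, ``Analysis of a distributed optimization-based control architecture for inverter-interfaced virtual power plants,'' arXiv:2606.12336, 2026.
\bibitem{blanchini}
F.~Blanchini, ``Set invariance in control,'' \emph{Automatica}, vol.~35, no.~11, pp.~1747--1767, 1999.
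\bibitem{pantazis}
G.~Pantazis and M.~Chong, ``Certificate-based synthesis of coordinated droop control for heterogeneous radial distribution networks,'' arXiv:2608.11141, 2026.
\end{thebibliography}
\end{document}
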